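\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\lk}{link}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}

\title{Linking in narrow neural networks from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the impossibility theorem of Ren and Lim: two manifolds in $\R^d$ with nonzero linking number cannot be made linearly separable by a width-$d$ feedforward network with monotonic activations. The proof follows the difference between two inputs through the network. Up to a fixed orthogonal matrix, no layer turns this vector by more than a right angle. A separating network therefore supplies a polygonal homotopy from the Gauss map to a constant. Invertible weights, singular weights, activations, and the linear readout are all handled by the same inequality. The only outside facts used are the polar decomposition of a matrix and the homotopy invariance of degree. The argument also covers softmax, layer normalization, and residual blocks with $1$-Lipschitz branches.
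\end{abstract}

\section{Introduction}
\label{sec:intro}

Topology can rule out a neural network architecture before any training takes place. The standard example is a pair of interlocked circles in $\R^3$, one for each class. A ReLU network with three neurons per layer will misclassify some point, however deep it is. The main theorem of \citet[Theorem~4.7]{renlim} establishes this for all manifolds with nonzero linking number, in every dimension, and for all continuous coordinatewise monotonic activations.

Their proof distinguishes three kinds of layers. Invertible affine maps preserve the linking number up to sign because they are homeomorphisms. Activations do so by a link homotopy followed by a reflection. Singular affine maps are excluded by sliding one class far away along the kernel. A fourth argument, which contracts each class within a half-space, shows that separated classes are unlinked.

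Is there a single reason behind all four steps? There is, and it appears once we track the \emph{difference vector} between a point of one class and a point of the other. In suitable orthonormal coordinates, each layer turns this vector by at most $90^\circ$, and one more such turn aligns it with the normal of a separating hyperplane. A segment between nonzero vectors at most $90^\circ$ apart misses the origin. These segments contract the Gauss map, whose degree is the linking number.

\medskip
\noindent\textbf{Our contributions.} The theorem is due to Ren and Lim; what we supply is a simpler route to it.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textbf{A short proof at full strength.} Lemma~\ref{lem:turn} and Theorem~\ref{thm:main} make up the entire argument. There is no distinction by rank, no approximation, and no appeal to invariance under homeomorphisms. We never take the linking number of a hidden representation or of the output.
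\item \textbf{More layers at no extra cost.} The same proof applies to several layers that do not act coordinatewise. For residual branches it gives a sharp Lipschitz threshold (Section~\ref{sec:extend}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs. \textbf{RL}: \citet[Appendix~C]{renlim}. \textbf{P}: the perturbation argument described in Section~\ref{sec:related}.}
\label{tab:compare}
\medskip
\begin{tabular}{l|ccc}
\toprule
\textbf{Ingredient} & \textbf{RL} & \textbf{P} & \textbf{Here}\\
\midrule
Excluding or removing singular weights & yes & yes & no\\
Invariance of $\lvert\lk\rvert$ under homeomorphisms & affine & nonlinear & no\\
A large or small parameter chosen by compactness & yes & yes & no\\
A separate step for the separating hyperplane & yes & yes & no\\
Polar decomposition & no & no & yes\\
Homotopy invariance of degree & yes & yes & yes\\
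\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} records the sense in which the proof is simpler. Section~\ref{sec:hopf} gives the definitions and shows the idea on two circles, and Section~\ref{sec:general} contains the proof.

\section{Related Work}
\label{sec:related}

\citet{olah} pointed out that links obstruct narrow networks whose layers are homeomorphisms. Noninvertible layers have since been handled in two ways. The first is case analysis, as in \citet{renlim} and in the earlier preprint of \citet{yang}, which states a closely related obstruction using homeomorphisms, limits of flows, and a degree argument for projections. The second is perturbation: \citet{johnson} approximates the layers of a narrow network by injective ones, and \citet[Section~5]{chuweinkove} do this for every continuous monotonic activation. Their goal is to bound the minimal width for universal approximation, but the method also yields the linking theorem. One perturbs each layer to a homeomorphism, checks by compactness that separation survives, and invokes the theorem that homeomorphisms of $\R^d$ preserve linking numbers up to sign. That last theorem carries the topological content and needs a proof of its own; we do not use it.

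Our tools are classical. Joining two vector fields that are never opposite by a segment is the Poincar\'e--Bohl argument of degree theory. Inequality~\eqref{eq:turn} with $Q=I$ defines a monotone operator \citep{minty}, and activations have been studied from this viewpoint by \citet{combettes}. For an activation layer, our segment is the difference of two paths in the homotopy of \citet[Lemma~C.7]{renlim}, whose sign correction we also use. For an orthogonal projection, the segment appears in \citet[Lemma~4.3]{yang}. We add the observation that the polar decomposition puts \emph{every} affine layer under the same inequality as the activations, and that the readout obeys it too, so that one homotopy proves the whole theorem.

\section{The Hopf Link: A Warm-Up}
\label{sec:hopf}

\subsection{Linking and Separation}

For disjoint nonempty sets $M,N\subset\R^d$, the \emph{Gauss map} is
\[
G\colon M\times N\to\Sph^{d-1},\qquad G(x,y)=\frac{x-y}{\|x-y\|}.
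\]

\begin{definition}[Linking number]
If $M$ and $N$ are disjoint closed oriented submanifolds of $\R^d$ with $\dim M+\dim N=d-1$, then $\lk(M,N)=\deg G$.
\end{definition}

We need one fact about degree: a continuous map from a closed oriented $(d-1)$-manifold to $\Sph^{d-1}$ that is homotopic to a constant has degree zero \citep[Chapter~5, Section~1]{hirsch}.

\begin{example}[Hopf link]
\label{ex:hopf}
Take the circles $X(t)=(\cos t,\sin t,0)$ and $Y(s)=(1+\cos s,0,\sin s)$. Their Gauss map equals $e_1$ only at $(t,s)=(0,\pi)$, where its partial derivatives are $e_2$ and $e_3$. So $\lk(X,Y)=\pm1$.
\end{example}

\begin{definition}[Separation]
A map $F\colon\R^d\to\R^d$ \emph{separates} $M$ from $N$ if some $w\in\R^d$ satisfies
\begin{equation}
\label{eq:sep}
\ip{w}{F(x)-F(y)}>0\qquad\text{for all }x\in M,\ y\in N.
\end{equation}
\end{definition}

If $F(M)$ and $F(N)$ are linearly separable, meaning that they lie in opposite open half-spaces, then \eqref{eq:sep} holds with $w$ a normal vector. It also holds whenever a linear head classifies them perfectly (Appendix~\ref{app:heads}).

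\subsection{Turning by at Most a Right Angle}

Why does a single ReLU fail to separate the Hopf link? Suppose that it succeeds, and for $x\in X$, $y\in Y$ consider the nonzero vectors
\[
x-y,\qquad \ReLU(x)-\ReLU(y),\qquad w.
\]
The first two have nonnegative inner product because ReLU is nondecreasing, and the last two by \eqref{eq:sep}. The broken line through the three vectors thus avoids the origin. It depends continuously on $(x,y)$ and always ends at $w$, so it deforms $G$ to a constant. This is impossible, as $\deg G=\pm1$.

A positive semidefinite weight matrix $S$, singular or not, would only add a vertex to the broken line, since $\ip{Sz}{z}\ge0$. An arbitrary weight matrix differs from such an $S$ by an orthogonal factor, which we can undo by a change of coordinates. Nothing more is needed in general.

\section{Any Dimension, Any Depth}
\label{sec:general}

A \emph{layer} is a map $\R^d\to\R^d$ of one of two types: an affine map $u\mapsto Wu+b$, with $W$ of any rank, or an activation $u\mapsto(\sigma_1(u_1),\dots,\sigma_d(u_d))$, with each $\sigma_i$ continuous and either nondecreasing or nonincreasing. A \emph{width-$d$ monotonic network} is any finite composition of layers. The $\sigma_i$ may vary from layer to layer. Narrower layers are included by padding with zeros.

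\subsection{One Inequality for All Layers}

\begin{lemma}[No obtuse turns]
\label{lem:turn}
For every layer $f$ there is an orthogonal matrix $Q$ such that
\begin{equation}
\label{eq:turn}
\ip{f(u)-f(v)}{Q(u-v)}\ge0\qquad\text{for all }u,v\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
For an affine layer, write $W=QS$ with $Q$ orthogonal and $S$ positive semidefinite. (From a singular value decomposition $W=U\Sigma V^\tp$, take $Q=UV^\tp$ and $S=V\Sigma V^\tp$.) The inner product is then $\ip{S(u-v)}{u-v}\ge0$. For an activation, take $Q=\diag(q_1,\dots,q_d)$, with $q_i=1$ if $\sigma_i$ is nondecreasing and $q_i=-1$ otherwise. Every term $q_i(\sigma_i(u_i)-\sigma_i(v_i))(u_i-v_i)$ is then nonnegative.
\end{proof}

\subsection{The Impossibility Theorem}

\begin{theorem}[Ren--Lim impossibility theorem]
\label{thm:main}
Suppose that $M,N\subset\R^d$ are disjoint closed oriented submanifolds, that $\dim M+\dim N=d-1$, and that $\lk(M,N)\ne0$. Then no width-$d$ monotonic network $F$ separates $M$ from $N$. In particular, $F(M)$ and $F(N)$ can be neither separated by a hyperplane nor perfectly classified by a linear head.
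\end{theorem}

\begin{proof}
Suppose that $F=f_k\circ\dots\circ f_1$ satisfies \eqref{eq:sep}, and let $Q_j$ be the matrix that Lemma~\ref{lem:turn} assigns to $f_j$. Put $F_j=f_j\circ\dots\circ f_1$ and $R_j=Q_j\cdots Q_1$, with $F_0$ and $R_0$ the identity. Define continuous maps $g_0,\dots,g_{k+1}\colon M\times N\to\R^d$ by
\[
g_j(x,y)=R_j^\tp\bigl(F_j(x)-F_j(y)\bigr)\quad(0\le j\le k),\qquad g_{k+1}(x,y)=R_k^\tp w.
\]
None has a zero, since \eqref{eq:sep} rules out both $F_j(x)=F_j(y)$ and $w=0$. By \eqref{eq:turn} and \eqref{eq:sep},
\begin{align*}
\ip{g_j}{g_{j-1}}&=\ip{F_j(x)-F_j(y)}{Q_j(F_{j-1}(x)-F_{j-1}(y))}\ge0\qquad(1\le j\le k),\\
\ip{g_{k+1}}{g_k}&=\ip{w}{F(x)-F(y)}>0.
\end{align*}
Hence, for $1\le j\le k+1$ and $0\le t\le1$,
\[
\|(1-t)g_{j-1}+tg_j\|^2\ge(1-t)^2\|g_{j-1}\|^2+t^2\|g_j\|^2>0.
\]
Traversing these segments in order and dividing by the norm gives a homotopy from $G=g_0/\|g_0\|$ to the constant $g_{k+1}/\|g_{k+1}\|$. So $\lk(M,N)=\deg G=0$, a contradiction.
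\end{proof}

This is Theorem~4.7 of \citet{renlim}, which contains their Theorems~3.7 and~4.5.

\section{Extending the Obstruction: Other Layer Types}
\label{sec:extend}

The proof used manifolds only in its last sentence, and it used layers only through their continuity and \eqref{eq:turn}. Call a continuous map $f\colon\R^d\to\R^d$ \emph{nonobtuse} if it satisfies \eqref{eq:turn} for some orthogonal $Q$.

\begin{corollary}[Arbitrary classes, nonobtuse layers]
\label{cor:general}
Let $M,N\subset\R^d$ be disjoint nonempty sets whose Gauss map is not homotopic to a constant. No finite composition of nonobtuse maps separates $M$ from $N$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} without its last sentence.
\end{proof}

The next two statements, checked in Appendix~\ref{app:proofs}, indicate how far this reaches.

\begin{proposition}[Further nonobtuse layers]
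\label{prop:more}
The following maps are nonobtuse: softmax; layer normalization and RMS normalization with stabilizing constant $\varepsilon>0$; and every residual block $u\mapsto u+h(u)$ whose branch $h\colon\R^d\to\R^d$ is $1$-Lipschitz in the Euclidean norm, whatever the internal width of $h$.
\end{proposition}

The monotonicity of softmax is well known \citep{gaopavel}. Residual blocks whose branches have Lipschitz constant below $1$ are invertible \citep{behrmann}; at constant $1$ they need not be, as $u+\ReLU(-u)=\ReLU(u)$ shows. Above $1$, a rescaling of the folding construction of \citet[Appendix~F]{renlim} removes the obstruction.

\begin{proposition}[The constant $1$ is sharp]
\label{prop:sharp}
For every $c>1$, the Hopf link is separated by a composition of width-$3$ layers and two residual blocks with $c$-Lipschitz branches.
\end{proposition}

\section{Conclusion}

The linking obstruction comes from an inequality that affine maps and monotonic activations share: up to an orthogonal change of coordinates, neither turns a difference vector through an obtuse angle. Whether a layer is invertible plays no role. If a network of such layers separates two classes, then its own hidden representations are the vertices of a polygonal contraction of their Gauss map. Any composition of continuous maps $\R^d\to\R^d$ that separates classes with nonzero linking number must therefore include a map that violates \eqref{eq:turn} for every orthogonal $Q$.

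\section*{Impact Statement}

This note simplifies the proof of a known limitation of narrow networks. It involves no data or trained models, and its likely uses are in teaching and in checking whether a proposed layer is subject to the same limitation.

\appendix

\section{Classifier Heads and Separation}
\label{app:heads}

A linear head computes logits $\ell_i(z)=\ip{w_i}{z}+b_i$ and returns the index of the largest, with ties resolved in a fixed order. Suppose that it returns $i$ throughout $F(M)$ and $j\ne i$ throughout $F(N)$. Then $\ell_i-\ell_j\ge0$ on $F(M)$ and $\ell_i-\ell_j\le0$ on $F(N)$, and the inequality is strict on the class that loses ties. Subtracting gives \eqref{eq:sep} with $w=w_i-w_j$.

\section{Proofs for Section~\ref{sec:extend}: Other Layer Types}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:more}]
We take $Q=I$ throughout. If $\varphi\colon\R^d\to\R$ is convex and $C^1$, then $\varphi(v)-\varphi(u)\ge\ip{\nabla\varphi(u)}{v-u}$. Adding the same inequality with $u$ and $v$ exchanged shows that $\nabla\varphi$ satisfies \eqref{eq:turn}.

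Softmax is the gradient of the convex function $\log\sum_i e^{u_i}$. The two normalizations have the form
\[
u\mapsto\frac{Pu}{\sqrt{\|Pu\|^2/d+\varepsilon}},
\]
where $P=I$ for RMS normalization, and $P$ is the orthogonal projection onto the vectors of mean zero for layer normalization. (A learned gain and bias form a separate affine layer.) This map is the gradient of $d\sqrt{\|Pu\|^2/d+\varepsilon}$, which is convex because it is $d$ times the norm of the affine function $u\mapsto(Pu/\sqrt d,\sqrt\varepsilon)$.

For a residual block $f(u)=u+h(u)$, the Cauchy--Schwarz inequality gives
\[
\ip{f(u)-f(v)}{u-v}\ge\|u-v\|^2-\|h(u)-h(v)\|\,\|u-v\|\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\lambda$ be the increasing activation that fixes nonnegative coordinates and divides negative ones by $c-1$. The block $B(u)=u+c\ReLU(-u)$ has a $c$-Lipschitz branch, and $a=B\circ\lambda$ is the coordinatewise absolute value. Put $A(u)=(1-u_1,u_2,u_3)$ and $F=a\circ A\circ a$. On the circles of Example~\ref{ex:hopf},
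\[
F(X(t))=(1-\lvert\cos t\rvert,\ \lvert\sin t\rvert,\ 0),\qquad
F(Y(s))=(\lvert\cos s\rvert,\ 0,\ \lvert\sin s\rvert).
\]
Since $\lvert\cos\theta\rvert+\lvert\sin\theta\rvert\ge1$, the vector $w=(-1,1,-1)$ satisfies $\ip{w}{F(X(t))}\ge0$ and $\ip{w}{F(Y(s))}\le-1$ for all $t$ and $s$. Hence \eqref{eq:sep} holds.
\end{proof}

\end{document}
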